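\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Global dynamics of an attention economy model:\\ at most one cycle, and collapse under high rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-quality content survives only if the effort of providers and the selectivity of audiences support each other. Chujyo, Okada, Yamamoto, Lim and Toriumi modeled this feedback by a piecewise-smooth replicator system and found its locally stable equilibria. Here we classify the long-run behavior of all interior trajectories of that system, for all positive parameters and every attention capacity $0<\sigma<1$. Collapse is global if either the discriminability of the audience or the reward of providers is below an explicit threshold. When both are above their thresholds, almost every trajectory converges to collapse or to a single sustained equilibrium. There is at most one periodic orbit. If it exists, it is hyperbolic and repelling, and it is exactly the boundary of the basin of coexistence. Such a cycle occurs for some values of the other parameters if and only if $\sigma>1/2$. With the other dimensionless parameters fixed, it exists precisely when $\sigma$ exceeds one critical value, which we bound explicitly. Finally, if discriminability is sufficient and only the reward per view $r$ increases, the area of the basin of coexistence decays at the exact order $1/r$. Every fixed interior initial state therefore collapses once the reward is large enough, although coexistence remains locally stable.
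\end{abstract}

\noindent\textbf{Keywords} Attention economy $\cdot$ Replicator dynamics $\cdot$ Limit cycle $\cdot$ Basin of attraction

\section*{Introduction}

Online audiences can view only part of the content offered to them, and providers are often paid by the view. Economic and game-theoretic models have examined how this competition affects the quality of information~\cite{falkinger,chensuen,immorlica} and how creators and audiences adjust to each other over time~\cite{zhu}. For a platform designer, the existence of a good equilibrium is only part of the issue. The other part is which initial states lead to it, and how that set changes with the incentives.

Chujyo et al.~\cite{chujyo} introduced a two-population evolutionary game in which this question can be posed exactly. Providers choose whether to pay for quality, and consumers choose whether to pay for search. By linearization, those authors obtained the stability conditions of three equilibria, called collapse, boundary and coexistence. Their account of the dynamics away from equilibrium rests on numerical integration. It suggests that oscillations are damped and that coexistence, which higher rewards favor, attracts a wide range of initial states. Linearization cannot exclude periodic orbits or measure a basin, however, and we know of no later global analysis of the model.

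Periodic orbits do occur in other replicator systems with feedback~\cite{gong}, and there is a large theory for counting them in the plane. Continuous piecewise linear systems with two zones have at most one limit cycle~\cite{freire}. For Li\'enard systems, Coppel~\cite{coppel} proved a uniqueness theorem by folding one half of the plane onto the other with Filippov's transformation and comparing the two halves of a cycle after a rescaling. Criteria based on this transformation have been developed for nonsmooth systems~\cite{llibre,li} and generalized Li\'enard systems~\cite{zhou}; see~\cite{cao} for recent bounds on the number of cycles, and~\cite{sabatini} for the geometric approach of Sansone and Massera. We borrow the folding and rescaling from this literature, but give the full argument for the present model. The comparison works here because the logistic factor of the replicator equation is concave. We apply it also to orbits that do not close, which excludes convergence to a loop of separatrices.

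Building on these ideas, we replace the local classification of~\cite{chujyo} by a global one, for attention capacities strictly between $0$ and $1$. The analysis splits coexistence into two regimes, in one of which the basin is enclosed by a unique repelling cycle. That regime is possible exactly when consumers can view more than half of the content. We also show that, with all other parameters fixed, high rewards make the basin of coexistence arbitrarily small. This effect resembles Rosenzweig's paradox of enrichment~\cite{rosenzweig}, except that here the equilibrium never loses local stability.

\section*{Results}

\subsection*{Attention Economy Model}

We recall the model of~\cite{chujyo}. There are $m$ providers and $n$ consumers. Each provider makes one item and earns $r$ per view. A high-quality item costs an extra $c_H$ to make and gives its viewer an extra benefit $b=b_H-b_L$. Each consumer views a fraction $\sigma$ of the items. Passive consumers choose at random, whereas active consumers pay $c_A$ and view high-quality items first. Throughout, all parameters are positive and $0<\sigma<1$.

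Let $x$ be the share of high-effort providers and $y$ the share of active consumers. The replicator equations are
\begin{equation}
\dot x=\begin{cases}(1-x)(rn\sigma y-c_Hx),&x\ge\sigma,\\ x\bigl(rn(1-\sigma)y-c_H(1-x)\bigr),&x<\sigma,\end{cases}
\qquad
\dot y=\begin{cases}y(1-y)\bigl(bm\sigma(1-x)-c_A\bigr),&x\ge\sigma,\\ y(1-y)\bigl(bm(1-\sigma)x-c_A\bigr),&x<\sigma.\end{cases}
\label{eq:model}
\end{equation}
The vector field is Lipschitz on $[0,1]^2$, and the edges of the square are invariant. We call a state or an orbit \emph{interior} if it lies in $(0,1)^2$.

Up to the unit of time, the dynamics depend only on $\sigma$ and the three ratios in Table~\ref{tab:parameters}. The rescaled equations are given in the Material and Methods section, and the proofs in the Supplemental Materials.

\begin{table}[ht]
\centering
\caption{Dimensionless parameters. Together with $\sigma$, they can be chosen independently.}
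\label{tab:parameters}
\begin{tabular}{lll}
\toprule
\textbf{Symbol}&\textbf{Definition}&\textbf{Description}\\
\midrule
$\theta$&$c_A/\bigl(bm\sigma(1-\sigma)\bigr)$&Search cost relative to the largest gain from search\\
$\rho$&$c_H/(rn)$&Production cost relative to the largest gain from quality\\
$\beta$&$bm\sigma/c_H$&Relative speed of consumer adaptation\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Analytical characterization of long-run outcomes}

The collapse equilibrium $O=(0,0)$ is always asymptotically stable. We first describe when it attracts the whole interior.

\begin{theorem}\label{thm:collapse}
If $\max\{\theta,\rho\}>1$, every interior orbit converges to $O$. If $\max\{\theta,\rho\}=1$, every interior orbit converges to $O$ or to $(\sigma,\rho)$.
\end{theorem}

Global collapse for $\theta>1$ was stated in~\cite{chujyo}. The inequality $\rho<1$ appears there among the conditions for the boundary equilibrium, but the collapse threshold is described as independent of rewards. By Theorem~\ref{thm:collapse}, $\rho=1$ is a second collapse threshold.

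Suppose now that $\theta<1$ and $\rho<1$. Define the equilibria $E=(x_E,y_E)$ and $S=(x_S,y_S)$ by
\begin{equation}
\begin{aligned}
x_E&=\min\Bigl\{1-(1-\sigma)\theta,\ \frac{\sigma}{\rho}\Bigr\},&\qquad y_E&=\frac{\rho x_E}{\sigma},\\
x_S&=\max\Bigl\{\sigma\theta,\ 1-\frac{1-\sigma}{\rho}\Bigr\},& y_S&=\frac{\rho(1-x_S)}{1-\sigma}.
\end{aligned}
\label{eq:ES}
\end{equation}
They satisfy $0<x_S<\sigma<x_E<1$. Put
\begin{equation}
\sigma_b=\frac{\rho(1-\theta)}{1-\rho\theta}.
\end{equation}
For $\sigma\le\sigma_b$ we have $y_E=1$, and $E$ is the boundary equilibrium of~\cite{chujyo}. For $\sigma>\sigma_b$ we have $y_E<1$, and $E$ is the coexistence equilibrium. Similarly, $y_S=1$ exactly when $\sigma\ge1-\sigma_b$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\beta>0$ and $\theta,\rho\in(0,1)$.
\begin{enumerate}
\item[(i)] For every $\sigma\in(0,1)$, the equilibrium $E$ is asymptotically stable, and there is at most one periodic orbit $\Gamma$. Every other interior orbit converges to $O$, $E$ or $S$. At most two nonconstant interior orbits converge to $S$.
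\item[(ii)] If $\Gamma$ exists, it is hyperbolic and repelling, and the basin of $E$ is exactly the open region bounded by $\Gamma$.
\item[(iii)] There is a number $\sigma_c=\sigma_c(\beta,\theta,\rho)$ such that $\Gamma$ exists if and only if $\sigma>\sigma_c$. It satisfies
\begin{equation}
\max\{\tfrac12,\ \sigma_b\}<\sigma_c\le\max\{\rho,\ 1-\sigma_b\}<1 .
\label{eq:bounds}
\end{equation}
Moreover, $\Gamma$ exists whenever $\sigma>\rho$ and $\sigma\ge1-\sigma_b$.
\end{enumerate}
\end{theorem}

Part (iii) varies $\sigma$ with $\beta$, $\theta$ and $\rho$ held fixed. In the original parameters, this amounts to fixing $rn$, $c_H$, $bm\sigma$ and $c_A/(1-\sigma)$. The theorem includes the degenerate values $\sigma=\sigma_b$, $\sigma=1-\sigma_b$ and $\sigma=\sigma_c$.

\subsection*{Dynamic behavior across four regimes}

Table~\ref{tab:regimes} summarizes the classification. By~\eqref{eq:bounds}, each of its last three regimes occupies a nonempty interval of $\sigma$ for every admissible choice of $\beta$, $\theta$ and $\rho$.

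\begin{table}[ht]
\centering
\caption{Global regimes. The last three rows assume $\theta<1$ and $\rho<1$. The stable set of $S$ consists of the interior states whose orbits converge to $S$.}
\label{tab:regimes}
\begin{tabular}{llll}
\toprule
Regime&Condition&Stable equilibria&Interior states outside their basins\\
\midrule
Collapse&$\max\{\theta,\rho\}>1$&$O$&None\\
Boundary&$\sigma\le\sigma_b$&$O$, $E$ on $y=1$&Stable set of $S$\\
Coexistence without a cycle&$\sigma_b<\sigma\le\sigma_c$&$O$, interior $E$&Stable set of $S$\\
Enclosed coexistence&$\sigma>\sigma_c$&$O$, interior $E$&Stable set of $S$, and $\Gamma$\\
\bottomrule
\end{tabular}
\end{table}

In the enclosed regime, almost every state outside $\Gamma$ collapses. In particular, a market can fail because it starts with too much quality. When good content is abundant, consumers stop searching. By the time quality has declined, too few active consumers remain to reverse the decline.

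In the original parameters, the sufficient condition for this regime reads
\begin{equation}
c_H<rn\sigma,\qquad \frac{c_A}{bm(1-\sigma)}+\frac{rn(1-\sigma)}{c_H}\le1 .
\label{eq:sufficient}
\end{equation}
For example, take $m=20$, $n=100$, $b=3$, $c_A=c_H=2$ and $\sigma=0.8$. Collapse is global for $r<1/50$, the boundary regime holds for $1/50<r\le23/960$, and a repelling cycle exists for every $r$ with $1/40<r\le1/12$.

The constant $1/2$ in~\eqref{eq:bounds} is sharp. For $\rho=1/2$ the upper bound equals $1/(2-\theta)$, which tends to $1/2$ as $\theta\to0$. Hence no periodic orbit exists when $\sigma\le1/2$, whereas for every $\sigma>1/2$ one exists on an open set of the other parameters. The sample trajectories in~\cite[Fig.~2]{chujyo} all use $\sigma=1/2$, so they could not have revealed it.

\subsection*{Basins of attraction under high rewards}

We next increase the reward $r$ and leave all other original parameters unchanged. This lowers $\rho$ and does not affect $\sigma$, $\beta$ or $\theta$.

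\begin{theorem}\label{thm:reward}
Fix $\beta>0$ and $\sigma,\theta\in(0,1)$. There is a constant $C=C(\sigma,\beta,\theta)$ such that the following holds whenever $0<\rho\le\frac12\min\{\sigma,1-\sigma\}$. Every interior initial state with
\begin{equation}
y_0\ge C\rho\Bigl(1+\ln\frac1{x_0}\Bigr)
\label{eq:tail}
\end{equation}
converges to $O$, and the basin $\mathcal B$ of the coexistence equilibrium satisfies
\begin{equation}
\frac{(1-\sigma)^2(1-\theta)^2}{\sigma}\,\rho\ \le\ \operatorname{area}(\mathcal B)\ \le\ 2C\rho .
\label{eq:area}
\end{equation}
\end{theorem}

Thus the area is of exact order $1/r$, and each fixed interior state collapses for all sufficiently large $r$. This holds for every $\sigma$, whether or not a cycle is present.

\subsection*{Determinants of collapse and policy implications}

For $\theta<1$, the effect of the reward is not monotone. If $rn<c_H$, every interior state collapses. If $rn$ is slightly larger than $c_H$, the system is in the boundary regime, and the whole rectangle $[\sigma,\sigma/\rho]\times[\rho,1]$ converges to $E$ (Lemma~\ref{lem:right} below). By Theorem~\ref{thm:reward}, each interior state of that rectangle collapses again at high rewards. The numerical observation in~\cite{chujyo} that coexistence has a larger basin than the boundary equilibrium therefore depends on the parameters chosen.

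Once coexistence is reached, the equilibrium quality $x_E=1-c_A/(bm\sigma)$ no longer depends on $r$. Within this model, further increases of the reward do not improve the steady state of quality, and they eventually make it hard to reach.

\section*{Discussion}

In this model, oscillations cannot persist from an open set of initial states, but they need not be damped either. They can grow until the market collapses, and when a cycle exists it is the exact border between recovery and failure. Local stability does not detect this border, nor the shrinking of the basin under high rewards.

We have not found a formula for $\sigma_c$, and we do not describe the bifurcation at that value. The bounds~\eqref{eq:bounds} are nevertheless close when search is cheap and $\sigma_b\ge1/2$. In that case they give $0<\sigma_c-\sigma_b\le\rho-\sigma_b<\theta$, uniformly in $\beta$.

Our results concern the deterministic system~\eqref{eq:model} with homogeneous populations. The proof of Theorem~\ref{thm:reward} uses the slow recovery of a rare strategy under imitation. It remains to be seen how much of the effect survives if consumers also experiment with search spontaneously.

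\section*{Material and Methods}

\subsection*{Replicator formulation}

Define
\[
s(x)=\min\Bigl\{\frac x\sigma,\frac{1-x}{1-\sigma}\Bigr\},\qquad
h(x)=\max\Bigl\{\frac x\sigma,\frac{1-x}{1-\sigma}\Bigr\}.
\]
Then $s\le1\le h$, and each equality holds only at $x=\sigma$. Put $z=y/\rho$ and use $c_H(1-\sigma)t$ as the new time, again denoted by $t$. System~\eqref{eq:model} becomes
\begin{equation}
\dot x=\sigma s(x)\bigl(z-h(x)\bigr),\qquad
\dot z=\beta q(z)\bigl(s(x)-\theta\bigr),\qquad q(z)=z(1-\rho z).
\label{eq:xz}
\end{equation}
In the interior, the variables $\xi=\ln\frac{x}{1-x}$ and $v=\ln\frac{y}{1-y}$ satisfy
\begin{equation}
\dot\xi=\frac1{1-\sigma}\Bigl(\frac{z}{h(x)}-1\Bigr),\qquad \dot v=\beta\bigl(s(x)-\theta\bigr).
\label{eq:logit}
\end{equation}

\subsection*{Folding at the attention threshold}

Put $\kappa=\sigma/(1-\sigma)$, $p=z-1$ and $\eta=h(x)-1$. The variable $\eta\ge0$ is a coordinate on each side of the line $x=\sigma$; this is Filippov's transformation. On the right side, $s=1-\kappa\eta$, and we set $d\tau=s\,dt$. On the left side, $s=1-\eta/\kappa$, and we set $d\tau=-\kappa s\,dt$, which reverses time. On both sides,~\eqref{eq:xz} takes the form
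\begin{equation}
\frac{d\eta}{d\tau}=p-\eta,\qquad \frac{dp}{d\tau}=Q(p)F(\eta),\qquad Q(p)=q(1+p),
\label{eq:fold}
\end{equation}
where $F$ is, respectively,
\begin{equation}
F_R(\eta)=\beta\Bigl(1-\frac{\theta}{1-\kappa\eta}\Bigr),\qquad
F_L(\eta)=-\frac\beta\kappa\Bigl(1-\frac{\theta}{1-\eta/\kappa}\Bigr).
\label{eq:F}
\end{equation}
The function $F_R$ is strictly decreasing and $F_L$ is strictly increasing. We also use that
\begin{equation}
\frac{Q(\lambda p)}{\lambda}=\frac{1-\rho}{\lambda}+(1-2\rho)p-\rho\lambda p^2
\label{eq:concave}
\end{equation}
has a strictly negative derivative in $\lambda>0$ when $\rho<1$. Since $dv=dp/Q(p)$, the vector field~\eqref{eq:fold} in the coordinates $(\eta,v)$ is $(p-\eta,F(\eta))$. Its divergence is $-1$.

\clearpage
\appendix
\section*{Supplemental Materials}

\section{Convergence and the Collapse Regime}

The Jacobian of~\eqref{eq:model} at $O$ is $\operatorname{diag}(-c_H,-c_A)$, so $O$ is asymptotically stable. Stability and neighborhoods are always understood relative to the closed square.

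\begin{lemma}\label{lem:monotone}
If one coordinate of an interior orbit is eventually monotone, the orbit converges to an equilibrium. The limit is either $O$ or a point with $s(x)\ge\theta$ and $y=\rho h(x)\le1$.
\end{lemma}

\begin{proof}
If $x$ is eventually monotone, then $s(x)-\theta$ eventually keeps its sign, so $y$ is eventually monotone too. Suppose instead that $y$ is eventually monotone, with limit $y_\infty$, and that $x$ does not converge. Choose $\bar x$ strictly between $\liminf x$ and $\limsup x$ with $\rho h(\bar x)\ne y_\infty$. At large times the level $\bar x$ can be crossed in only one direction, a contradiction. So the orbit converges, and its limit $(x_\infty,y_\infty)$ is an equilibrium.

If $s(x_\infty)<\theta$, then~\eqref{eq:logit} gives first $v\to-\infty$ and then $\xi\to-\infty$, so the limit is $O$. Otherwise $s(x_\infty)\ge\theta>0$, and $\dot x=0$ gives $y_\infty=\rho h(x_\infty)$.
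\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
If $\theta\ge1$, then $y$ is nonincreasing. If $\rho\ge1$, then $x$ is decreasing. Lemma~\ref{lem:monotone} applies in both cases. Since $s\le1\le h$, a limit other than $O$ requires $\theta\le1$ and $\rho\le1$. If one of these is an equality, it also requires $x=\sigma$ and $y=\rho$.
\end{proof}

\section{Dynamics on Each Side of the Attention Threshold}

From now on, $\theta<1$ and $\rho<1$. By~\eqref{eq:ES},
\begin{equation}
(x_S,x_E)=\{x:\ s(x)>\theta,\ \rho h(x)<1\}.
\label{eq:strip}
\end{equation}
There is no equilibrium with $x_S<x<x_E$, and the limits allowed by Lemma~\ref{lem:monotone} are $O$, $S$ and $E$.

Let $w=z-h(x)=p-\eta$, which has the sign of $\dot x$. A \emph{turning point} is a zero of $w$ on a nonconstant interior orbit. At such a point, $\dot x=0$ and
\[
\dot w=\beta q(z)\bigl(s(x)-\theta\bigr)\ne0 .
\]
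This also holds at $x=\sigma$, because $h$ is Lipschitz. Since $\rho h(x)=y<1$ at a turning point,~\eqref{eq:strip} gives the rule
\begin{equation}
\text{a turning point is a strict local minimum of $x(t)$ if $x_S<x<x_E$, and a strict local maximum otherwise.}
\label{eq:rule}
\end{equation}

In the coordinates $(x,z)$, the interior part of the line $x=\sigma$ consists of
\[
\Sigma_-=\{\sigma\}\times(0,1),\qquad T=(\sigma,1),\qquad \Sigma_+=\{\sigma\}\times(1,1/\rho).
\]
Orbits cross $\Sigma_-$ transversally to the left and $\Sigma_+$ transversally to the right. By~\eqref{eq:rule}, the orbit through $T$ lies in $x>\sigma$ just before and just after it meets $T$.

\subsection{Case $x\le\sigma$}

\begin{lemma}\label{lem:left}
An interior orbit that eventually stays in $x\le\sigma$ converges to $O$ or $S$. At most two nonconstant interior orbits converge to $S$.
\end{lemma}

\begin{proof}
By~\eqref{eq:rule}, a local minimum of $x$ cannot be followed by a local maximum in $x\le\sigma$. Hence $x$ is eventually strictly monotone on a nonconstant orbit that stays there, and Lemma~\ref{lem:monotone} gives the first claim.

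Suppose that two distinct nonconstant interior orbits converge to $S$, with $x$ approaching $x_S$ from the same side. After shifting their times, we may assume that both stay in $x<\sigma$ for $t\ge0$, that $x_1(0)=x_2(0)$, and that $v_1(0)<v_2(0)$. In this region, $u=\ln x$ satisfies
\[
\dot u=z-\frac{1-x}{1-\sigma},\qquad \dot v=\beta\Bigl(\frac x\sigma-\theta\Bigr).
\]
Thus $u_2-u_1$ becomes positive immediately. As long as $u_2-u_1$ and $v_2-v_1$ are both positive, both increase. So $u_2-u_1$ cannot tend to zero, which contradicts $x_1,x_2\to x_S>0$. There is therefore at most one orbit for each side.
\end{proof}

\subsection{Case $x\ge\sigma$}

Put $z_E=y_E/\rho=h(x_E)>1$. We use a Lyapunov function of the Volterra type familiar from predator--prey models~\cite{hofbauer}:
\[
V(x,z)=\int_{z_E}^{z}\frac{\zeta-z_E}{q(\zeta)}\,d\zeta+\frac\beta\sigma\int_{x_E}^{x}\frac{\zeta-x_E}{1-\zeta}\,d\zeta .
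\]
Its domain is $[\sigma,1)\times(0,1/\rho)$. If $y_E=1$, the first integrand equals $-1/(\rho\zeta)$, and we add the edge $z=1/\rho$ to the domain. In both cases $V$ is positive except at $E$ and has compact sublevel sets. Let $\mathcal T=\{V\le V(T)\}$.

\begin{lemma}\label{lem:right}
The equilibrium $E$ is asymptotically stable, and every interior orbit that eventually stays in $x\ge\sigma$ converges to it. The set $\mathcal T$ is a forward invariant neighborhood of $E$ contained in its basin. In the coordinates $(x,z)$, it contains the rectangle $[\sigma,x_E]\times[1,z_E]$.
\end{lemma}

\begin{proof}
From~\eqref{eq:xz},
\[
\dot V=-\frac{\beta(x-x_E)^2}{\sigma(1-\sigma)}+\beta(z-z_E)\bigl(s(x_E)-\theta\bigr).
\]
The last term is zero if $y_E<1$. It is nonpositive if $y_E=1$, because then $z\le z_E$ and $s(x_E)\ge\theta$. The only invariant subset of $x=x_E$ is $\{E\}$. Lyapunov's theorem and LaSalle's invariance principle give the first sentence.

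An interior orbit can leave $x\ge\sigma$ only through $\Sigma_-$, where $V>V(T)$. On the edge $z=1/\rho$, the flow at $x=\sigma$ points to the right. Hence $\mathcal T$ is forward invariant, and its orbits converge to $E$. Finally, each summand of $V$ increases as its variable moves away from its value at $E$, so the maximum of $V$ on the rectangle is $V(T)$.
\end{proof}

If $\sigma\le\sigma_b$, then $\Sigma_+\subset\mathcal T$. Every interior orbit then eventually stays on one side of $x=\sigma$. Theorem~\ref{thm:main}(i) follows, and there is no periodic orbit. In the next two sections we assume $\sigma>\sigma_b$, so that $E$ is interior.

\section{Return Maps}

A \emph{right arc} is a piece of an orbit that runs from $\Sigma_+$ to $\Sigma_-$ through $x>\sigma$. A \emph{left arc} runs from $\Sigma_-$ to $\Sigma_+$ through $x<\sigma$. We label the points of each of $\Sigma_\pm$ by their \emph{level}
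\[
K(z)=\int_1^z\frac{\zeta-1}{q(\zeta)}\,d\zeta .
\]
On each segment, the level increases from $0$ to $\infty$ as the point moves away from $T$. It does not depend on $\sigma$, and $dK=p\,dv$.

Let $I_R$ be the set of levels of the upper ends of right arcs. For $k\in I_R$, let $P_R(k)$ be the level of the lower end of that arc. Define $I_L$ and $P_L$ in the same way for left arcs, again from the upper end to the lower end. By transversality, $I_R$ and $I_L$ are open, arcs persist under small changes of $\kappa$, and both maps are smooth in $(k,\kappa)$.

\begin{lemma}\label{lem:arcs}
\begin{enumerate}
\item[(i)] A right arc has exactly one turning point, and it lies in $x>x_E$. We have $I_R=(k_R,\infty)$ for some $k_R\in(0,\infty]$. Points of $\Sigma_+\cup\{T\}$ whose level is not in $I_R$ converge to $E$ without leaving $x\ge\sigma$.
\item[(ii)] A left arc lies in $x>x_S$ and has exactly one turning point. We have $I_L=(0,k_L)$ for some $k_L\in(0,\infty]$, and $k_L=\infty$ if $y_S=1$. The map $P_L$ is bounded.
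\item[(iii)] If $\sigma>\rho$, then $P_R$ takes every positive value.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By~\eqref{eq:rule}, a local minimum of $x$ in $x\ge\sigma$ lies in the rectangle of Lemma~\ref{lem:right}. A right arc avoids $\mathcal T$, so it has no such minimum. It therefore has a single turning point, which is a maximum and lies in $x>x_E$. An orbit from $\Sigma_+\cup\{T\}$ that does not begin with a right arc either stays in $x>\sigma$ or meets $T$. In both cases it converges to $E$ within $x\ge\sigma$.

A right arc passes above $E$ on its way out and below $E$ on its way back. Together with the segment between its ends, it encloses $E$. An orbit that starts higher on $\Sigma_+$ cannot enter the enclosed region while it remains in $x\ge\sigma$, so it must also begin with a right arc. Hence $I_R$ is an open half-line or is empty. Small levels belong to $\mathcal T$, so $k_R>0$.

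(ii) By~\eqref{eq:rule}, the minimum of $x$ on a left arc exceeds $x_S$. All turning points of the arc are then minima, so there is only one.

Conversely, start at $(\bar x,h(\bar x))$ with $x_S<\bar x<\sigma$. By~\eqref{eq:rule}, $x$ increases in both time directions as long as $x\le\sigma$, and $z$ is monotone there. The orbit must reach $x=\sigma$ in both directions, since otherwise it would converge to an equilibrium with $x_S<x\le\sigma$. It cannot reach $T$ from the left, so it forms a left arc.

Thus $I_L$ is a continuous image of the interval $(x_S,\sigma)$. As $\bar x\to\sigma$, the upper end tends to $T$, by continuous dependence and because the orbit of $T$ enters $x>\sigma$ at once. This gives $I_L=(0,k_L)$. Since $y$ increases along a left arc, its upper end has $y>\rho h(\bar x)$. This bound tends to $y_S$ as $\bar x\to x_S$, so $k_L=\infty$ if $y_S=1$.

The orbit of $(\sigma,0)$ runs along the bottom edge to the asymptotically stable point $O$. Nearby points of $\Sigma_-$ therefore converge to $O$ without returning to $x=\sigma$. Hence $P_L$ is bounded.

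(iii) Follow a point of $\Sigma_-$ backward in time. The orbit enters $x>\sigma$ and avoids $\mathcal T$, so it has at most one turning point while it stays there. If it stayed there forever, $x$ and then $z$ would be eventually monotone. It would converge, as $t\to-\infty$, to an equilibrium in $x\ge\sigma$ other than $E$. For $\sigma>\rho$, the only such equilibria are $(x,y)=(1,0)$ and $(1,1)$. The first is impossible because $\dot y<0$ at nearby interior points, and the second because $\dot x>0$ at nearby interior points. So the backward orbit reaches $x=\sigma$. Since it avoids $T$, it does so on $\Sigma_+$.
\end{proof}

In the folded system~\eqref{eq:fold}, an arc of either kind starts at $\eta=0$ with $p>0$ and ends at $\eta=0$ with $p<0$. In between, $\eta$ rises to a maximum $a$, the \emph{depth}, and falls again. The arc thus consists of two graphs $w=w^\pm(\eta)$ over $[0,a]$, with $w^+>0>w^-$ on $[0,a)$ and $w^\pm(a)=0$. Along each graph,
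\begin{equation}
\frac12\frac{d(w^2)}{d\eta}=Q(\eta+w)F(\eta)-w .
\label{eq:w}
\end{equation}
In particular, $w^2$ is continuously differentiable on the closed interval $[0,a]$. The duration of the arc in the time $\tau$ is
\begin{equation}
J=\int_0^a\Bigl(\frac1{|w^+|}+\frac1{|w^-|}\Bigr)d\eta<\infty .
\label{eq:J}
\end{equation}
On a left arc, $F_L<0$, because $s(x)>\theta$ there.

\begin{lemma}\label{lem:identities}
Consider an arc of either kind with upper level $k$, lower level $P$ and duration $J$. Let $A$ be the area that it encloses with the line $\eta=0$ in the $(\eta,v)$ plane. Then
\[
P=k-A,\qquad \frac{\partial P}{\partial k}=e^{-J}.
\]
For right arcs, $\partial P_R/\partial\kappa>0$ when $k,\beta,\theta,\rho$ are fixed.
\end{lemma}

\begin{proof}
The field $X=(p-\eta,F(\eta))$ has divergence $-1$. Its flux through the arc is zero, and its outward flux through the segment on $\eta=0$ is $-\int p\,dv=P-k$. The divergence theorem gives $P=k-A$.

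Let $Z(\tau)$ be the first variation of the solution caused by variations $\delta k$ and $\delta\kappa$, and put $\Delta=\det(X,Z)$. The variational equation gives
\[
\frac{d\Delta}{d\tau}=-\Delta+\frac{d\eta}{d\tau}\,\partial_\kappa F(\eta)\,\delta\kappa .
\]
At the start, $\Delta(0)=p\,\delta v=\delta k$. The variation of the end point is $Z(J)+X\,\delta J$, and it is vertical, so $\Delta(J)=\delta P$. This proves $\partial P/\partial k=e^{-J}$. Integrating by parts and using $\eta(0)=\eta(J)=0$, we also obtain
\[
\frac{\partial P}{\partial\kappa}
=\int_0^Je^{\tau-J}\frac{d\eta}{d\tau}\,\partial_\kappa F(\eta)\,d\tau
=-\int_0^Je^{\tau-J}\int_0^{\eta(\tau)}\partial_\kappa F(\zeta)\,d\zeta\,d\tau .
\]
For right arcs this is positive, since $\partial_\kappa F_R(\zeta)=-\beta\theta\zeta/(1-\kappa\zeta)^2$.
\end{proof}

\section{Uniqueness and Instability of the Cycle}

On the open interval $I=I_L\cap I_R$, which may be empty, define the displacement
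\[
D(k)=P_R(k)-P_L(k).
\]
A zero of $D$ gives a periodic orbit. The next lemma is the main step of the proof.

\begin{lemma}\label{lem:key}
If $k\in I$ and $D(k)\ge0$, the two arcs with upper level $k$ satisfy $a_R<a_L$ and $J_R<J_L$. Consequently $D'(k)>0$.
\end{lemma}

\begin{proof}
We use an elementary fact about a $C^1$ function $f$ on $[t_0,t_1]$. If $f(t_0)\ge0$ and $f'>0$ at every zero in $[t_0,t_1)$, then $f>0$ on $(t_0,t_1)$. The same conclusion holds if $f(t_1)\ge0$ and $f'<0$ at every zero in $(t_0,t_1]$.

Below, $w_R$ and $w_L$ denote either the two upper branches or the two lower branches. Each comparison applies to both choices.

\medskip\noindent\emph{Step 1: the left arc is deeper.}
Let $a=\min\{a_L,a_R\}$. On $[0,a]$, the function $F_R-F_L$ is strictly decreasing, and it is positive at $0$. Let $\eta_c\in(0,a]$ be its zero, or put $\eta_c=a$ if it has none. Set $f=w_R^2-w_L^2$. The upper ends coincide and $D(k)\ge0$, so $f(0)\ge0$. At a zero of $f$, equation~\eqref{eq:w} gives $f'=2Q(p)(F_R-F_L)$. Hence
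\begin{equation}
|w_R|>|w_L|\quad\text{on }(0,\eta_c).
\label{eq:near}
\end{equation}
Suppose that $a_R\ge a_L$. Then $f(a)\ge0$, so $f>0$ on $(\eta_c,a)$ as well. The right arc therefore encloses a strictly larger area than the left arc. By Lemma~\ref{lem:identities}, $D(k)<0$, a contradiction. Thus $a=a_R<a_L$.

\medskip\noindent\emph{Step 2: $|w_L(\eta)|/\eta$ is nonincreasing.}
On the upper branch, $p>\eta$ and $dp/d\eta=QF_L/w_L<0$. So $w_L/\eta=p/\eta-1$ decreases.

On the lower branch, put $\mu=p/\eta<1$, so that $|w_L|/\eta=1-\mu$. For $0<\eta<a_L$,
\[
\eta\frac{d\mu}{d\eta}=\Psi(\eta,\mu),\qquad
\Psi(\eta,\mu)=\frac{Q(\mu\eta)}{\eta}\,\frac{|F_L(\eta)|}{1-\mu}-\mu .
\]
At points of the arc, $Q(\mu\eta)/\eta$ and $|F_L(\eta)|$ are positive. Both have negative partial derivatives in $\eta$, by~\eqref{eq:concave} and~\eqref{eq:F}. Hence $\partial_\eta\Psi<0$ there. At every zero of $\psi(\eta)=\Psi(\eta,\mu(\eta))$ we have $d\mu/d\eta=0$, and so $\psi'=\partial_\eta\Psi<0$. If $\psi$ were negative somewhere, it would stay negative, and $\mu$ would decrease up to $a_L$. This is impossible, because $\mu<1$ and $\mu\to1$ as $\eta\to a_L$. So $\mu$ is nondecreasing.

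\medskip\noindent\emph{Step 3: the rescaled left arc lies inside the right arc.}
Let $\lambda=a_L/a_R>1$, and define $\tilde w(\eta)=w_L(\lambda\eta)/\lambda$ on $[0,a_R]$. By Step 2 and~\eqref{eq:near},
\[
|\tilde w|\le|w_L|<|w_R|\quad\text{on }(0,\eta_c).
\]
By~\eqref{eq:w},
\[
\frac12\frac{d(\tilde w^2)}{d\eta}=\frac{Q\bigl(\lambda(\eta+\tilde w)\bigr)}{\lambda}F_L(\lambda\eta)-\tilde w .
\]
Put $g=w_R^2-\tilde w^2$, so that $g(a_R)=0$. At a zero of $g$ in $(\eta_c,a_R]$, write $p=\eta+w_R=\eta+\tilde w$. Then $0<Q(\lambda p)/\lambda\le Q(p)$ by~\eqref{eq:concave}, and $|F_L(\lambda\eta)|\le|F_L(\eta)|$. Therefore
\[
\frac{g'}2=Q(p)F_R(\eta)+\frac{Q(\lambda p)}{\lambda}|F_L(\lambda\eta)|
\le Q(p)\bigl(F_R(\eta)-F_L(\eta)\bigr)<0 .
\]
It follows that $|\tilde w|<|w_R|$ on $(\eta_c,a_R)$ too. Consequently
\[
\int_0^{a_L}\frac{d\eta}{|w_L|}=\int_0^{a_R}\frac{d\eta}{|\tilde w|}>\int_0^{a_R}\frac{d\eta}{|w_R|}.
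\]
Adding the two branches in~\eqref{eq:J} gives $J_L>J_R$. By Lemma~\ref{lem:identities}, $D'(k)=e^{-J_R}-e^{-J_L}>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
By Lemma~\ref{lem:key}, $D$ is strictly increasing to the right of any point where it is nonnegative. In particular, it has at most one zero.

Lemmas~\ref{lem:left} and~\ref{lem:right} cover the orbits that cross $x=\sigma$ finitely often. Consider an orbit that crosses infinitely often in forward time. It avoids the basin of $E$, and eventually it consists of alternating left and right arcs. Its successive levels on $\Sigma_+$ then satisfy $k_j\in I$ and $P_L(k_{j+1})=P_R(k_j)$, that is,
\begin{equation}
P_L(k_{j+1})-P_L(k_j)=D(k_j),\qquad j\ge1.
\label{eq:iteration}
\end{equation}
Recall that $P_L$ is strictly increasing, positive and bounded.

If $D(k_1)>0$, then $k_j$ increases and $D(k_j)\ge D(k_1)$ for all $j$. By~\eqref{eq:iteration}, $P_L(k_j)\to\infty$, which is impossible.

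If $D(k_1)<0$, then $D<0$ on $I\cap(0,k_1]$. So $k_j$ decreases to a limit $k_\infty\ge k_R$, and $D(k_j)\to0$ by~\eqref{eq:iteration}. Hence $k_\infty\notin I$, which means that $k_\infty=k_R$. By Lemma~\ref{lem:arcs}(i), the point of $\Sigma_+$ with this level lies in the basin of $E$. The basin is open, so the orbit enters it, which is again impossible.

Thus $D(k_1)=0$, and the orbit is the periodic orbit $\Gamma$ determined by the unique zero of $D$. The edges carry no periodic orbit, so (i) is proved.

The return map on $\Sigma_+$ is $P_L^{-1}\circ P_R$. Its derivative at $\Gamma$ is $e^{J_L-J_R}>1$, so $\Gamma$ is hyperbolic and repelling. By Lemma~\ref{lem:arcs} and its proof, $\Gamma$ encloses $E$ and lies in $x>x_S$. Orbits inside $\Gamma$ cannot converge to $O$ or $S$, so they converge to $E$ by (i). Orbits on or outside $\Gamma$ cannot converge to $E$. This proves (ii).
\end{proof}

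\section{Boundary Between the Two Coexistence Regimes}

\begin{lemma}\label{lem:criterion}
Let $\sigma>\sigma_b$. A periodic orbit exists if and only if $D(k)>0$ for some $k\in I$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:key}, $D$ is positive just to the right of a zero. Conversely, suppose that $D$ is positive somewhere and has no zero. Then $D>0$ on $I=(k_R,k_L)$. If an orbit starts on $\Sigma_+$ at a level in $I$, every later crossing of $\Sigma_+$ occurs at a higher level, again in $I$, by the relation~\eqref{eq:iteration}. So the orbit leaves $x\ge\sigma$ after each entry, and it cannot converge to $E$. However, the point of level $k_R$ lies in the open basin of $E$, and so do points of slightly higher level. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Fix $\beta,\theta,\rho$, and let $\mathcal C\subset(\sigma_b,1)$ be the set of $\sigma$ for which a periodic orbit exists. It is open, by Lemma~\ref{lem:criterion} and the persistence of arcs.

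\medskip\noindent\emph{Step 1: existence.}
Suppose that $\sigma>\rho$ and $\sigma\ge1-\sigma_b$. Then $\sigma>\sigma_b$, because $\rho>\sigma_b$, and $y_S=1$. By Lemma~\ref{lem:arcs}, $P_L$ is defined and bounded on $(0,\infty)$, while $P_R$ is unbounded. So $D$ takes a positive value, and $\sigma\in\mathcal C$.

\medskip\noindent\emph{Step 2: monotonicity.}
The parameter $\kappa$ increases with $\sigma$. Suppose that $D(k)>0$ at $\kappa=\kappa_1$. We show that $D(k)$ is defined and positive for all $\kappa>\kappa_1$.

In the coordinates $(p,s)$, a left arc is a graph that solves
\[
\frac{ds}{dp}=\frac{s\bigl(p-\kappa(1-s)\bigr)}{\beta Q(p)(s-\theta)} .
\]
For $\theta<s\le1$, the right side is smooth, and it is nonincreasing in $\kappa$. Let $s=\phi(p)$, $p_-\le p\le p_+$, be the left arc with upper level $k$ at $\kappa_1$. For $\kappa>\kappa_1$, follow the solution from $(p_+,1)$ in the direction of decreasing $p$. It first enters $s<1$. By the comparison theorem for scalar equations, it satisfies $s\ge\phi(p)\ge\min\phi>\theta$ until it returns to $s=1$. It must therefore return at some $p\ge p_-$. Hence $P_L(k)$ remains defined and does not exceed its value at $\kappa_1$.

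By Lemma~\ref{lem:identities}, $P_R(k)$ increases with $\kappa$ as long as it is defined. Suppose that it is defined on $[\kappa_1,\bar\kappa)$ but not at some finite $\bar\kappa$. At $\bar\kappa$, the orbit of level $k$ converges to $E$ within $x\ge\sigma$, so it satisfies $x>\sigma$ and $V<V(T)$ at some time $t_0$. By continuity, the same holds for $\kappa$ slightly below $\bar\kappa$. For these $\kappa$, the right arc ends before time $t_0$, at a level no smaller than the value of $P_R(k)$ at $\kappa_1$. Passing to a subsequential limit, we find that the orbit at $\bar\kappa$ meets $\Sigma_-$, a contradiction.

So $D(k)>0$ for all $\kappa>\kappa_1$. With Lemma~\ref{lem:criterion} and Step 1, this gives $\mathcal C=(\sigma_c,1)$ for some $\sigma_c\le\max\{\rho,1-\sigma_b\}$.

\medskip\noindent\emph{Step 3: the lower bound.}
A turning point of depth $a$ has $y=\rho(1+a)$. If $\Gamma$ exists, Lemmas~\ref{lem:arcs} and~\ref{lem:key} give
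\begin{equation}
y_E<\rho(1+a_R)<\rho(1+a_L)<y_S .
\label{eq:squeeze}
\end{equation}
By~\eqref{eq:ES},
\[
y_E=\min\Bigl\{1,\ \rho\Bigl(1+\frac{1-\theta}{\kappa}\Bigr)\Bigr\},\qquad
y_S=\min\bigl\{1,\ \rho\bigl(1+\kappa(1-\theta)\bigr)\bigr\}.
\]
Thus $y_E<y_S$ holds exactly when $\sigma>\sigma_0:=\max\{1/2,\sigma_b\}$. This proves $\sigma_c\ge\sigma_0$.

Suppose that $\sigma_c=\sigma_0$, and let $E_0$ be the equilibrium $E$ at $\sigma_0$. The rightmost point of $\Gamma$ lies on the line $y=\rho x/\sigma$. By~\eqref{eq:squeeze}, it tends to $E_0$ as $\sigma\downarrow\sigma_0$. At $\sigma_0$, choose a small sublevel set $N$ of $V$ that is a compact neighborhood of $E_0$ contained in $x>\sigma_0$. It is forward invariant, and for large $t_0$ the time-$t_0$ map sends $N$ into its relative interior. For $\sigma$ close to $\sigma_0$, the time-$t_0$ map still sends $N$ into $N$, and the orbits stay in $x>\sigma$ in the meantime. No orbit that meets $N$ can then reach $x=\sigma$ afterward. Since $\Gamma$ meets $N$, this is a contradiction. Hence $\sigma_c>\sigma_0$.
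\end{proof}

\section{Size of the Basin Under High Rewards}

\begin{proof}[Proof of Theorem~\ref{thm:reward}]
Put $\bar h=\max h=1/\min\{\sigma,1-\sigma\}$ and $\gamma=1/(1-\sigma)$. The assumption is $\rho\bar h\le1/2$. It implies $\sigma>\rho>\sigma_b$, so $E$ is the coexistence equilibrium.

By Lemma~\ref{lem:right}, $\mathcal B$ contains the rectangle $[\sigma,x_E]\times[\rho,\rho x_E/\sigma]$ in the coordinates $(x,y)$. Since $x_E-\sigma=(1-\sigma)(1-\theta)$, its area is the lower bound in~\eqref{eq:area}.

For the upper bound, choose $\xi_1>0$ such that $s(x)\le\theta/2$ whenever $|\xi|\ge\xi_1$. Put $t_1=4\xi_1/\gamma$, and choose $M>\xi_1$ such that
\begin{equation}
\bar h\,\exp\Bigl(\beta t_1-\frac{\beta\theta(M-\xi_1)}{4\gamma}\Bigr)\le\frac12 .
\label{eq:M}
\end{equation}
These constants do not depend on $\rho$. By~\eqref{eq:xz} and~\eqref{eq:logit}, we always have $|\dot z|\le\beta z$ and $\dot\xi\ge-\gamma$.

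We claim that an interior orbit that reaches $\xi\ge M$ converges to $O$. By Theorem~\ref{thm:main}, it either converges to a point with $x\le x_E$ or returns periodically to $x=\sigma$. Since $s(x_E)=\theta$, the value of $\xi$ at $E$ is less than $\xi_1$. The orbit therefore later reaches $\xi=\xi_1$. Let $t_b$ be the first such time, and let $t_a<t_b$ be the last earlier time with $\xi=M$. Then $t_b-t_a\ge(M-\xi_1)/\gamma$.

At $t_a$ we have $\dot\xi\le0$, so $z\le\bar h$. On $[t_a,t_b]$ we have $s\le\theta/2$. Hence $z$ decreases there, $1-\rho z\ge1/2$, and $\dot z\le-\beta\theta z/4$. Combining this with $\dot z\le\beta z$ and~\eqref{eq:M} gives $z\le1/2$ throughout $[t_b,t_b+t_1]$. On this interval $\dot\xi\le-\gamma/2$, so $\xi(t_b+t_1)\le-\xi_1$. In the region $\{\xi\le-\xi_1,\ z\le1/2\}$ we have $\dot\xi\le-\gamma/2$ and $\dot v\le-\beta\theta/2$. The orbit therefore stays in this region and converges to $O$, as claimed.

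Now take an interior initial state $(x_0,y_0)$ that does not converge to $O$. For $0\le t\le1$ we have $z\ge e^{-\beta}y_0/\rho$. The claim and~\eqref{eq:logit} give
\[
M>\xi(1)\ge\ln x_0+\gamma\Bigl(\frac{e^{-\beta}y_0}{\rho\bar h}-1\Bigr).
\]
Since $\gamma>1$, it follows that
\[
y_0<C\rho\Bigl(1+\ln\frac1{x_0}\Bigr),\qquad C=\bar h\,e^{\beta}(1+M).
\]
So every interior state satisfying~\eqref{eq:tail} converges to $O$. Finally, $\int_0^1\bigl(1+\ln(1/x)\bigr)dx=2$, which gives the upper bound in~\eqref{eq:area}.
\end{proof}

\end{document}
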